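# Is the BTL MLE Subadditive? Sharp $\ell_\infty$-Bounds for Pooled Comparison Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When overlapping leagues are rated separately under the Bradley-Terry-Luce (BTL) model and the ratings are glued together, their $\ell_\infty$-errors at most add up. We ask whether the joint maximum likelihood estimator (MLE), fitted to all the comparisons at once, has the same property. It does not, and we determine by how much it fails. For fixed data, its exact worst-case error is the length of the longest chain of leagues. For random data, suppose that there are $n$ items, that each league shares at most $s$ of them, and that the risks of the separate MLEs sum to $\varepsilon$. The worst-case risk of the joint MLE then has order

$$\min\Big\{1,\ s\varepsilon,\ \varepsilon+\varepsilon^2\sqrt{n/\log n}\Big\}.$$

The same rate governs the harm done by arbitrary extra comparisons among $s$ items of one league. The upper bounds assume nothing about degrees, algebraic connectivity or performance gaps. The lower bound uses bounded scores and survives every choice of ridge penalty. In particular, two consistent MLEs can pool into an inconsistent one, and the largest factor by which more data can increase the risk has order $(n/\log n)^{1/4}$.

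## 1 Introduction

Comparison data often come in pieces, such as divisions, seasons or separate studies with some items in common. We call each piece a *league*. In the BTL model (Bradley and Terry, 1952; Luce, 1959), item $i$ has a score $\theta_i^*$, comparisons are independent, and

$$\mathbb P(i\text{ beats }j)=\psi(\theta_i^*-\theta_j^*),\qquad \psi(t)=1/(1+e^{-t}).$$

**Two ways to combine leagues**

The usual procedure pools all the comparisons and computes the *joint MLE*. Li, Shrotriya and Rinaldo (2022, Section 4) proposed an alternative, the *add-MLE*. It fits each league separately and shifts the fitted scores until they agree at chosen shared items. They proved that its $\ell_\infty$-error is at most a constant times the sum of the separate errors, and called this subadditivity. In their simulations it also outperformed the regularized joint MLE.

**Core questions of interest**

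The joint MLE uses more information than the add-MLE, so one expects it to do at least as well. In a Gaussian linear model it does, by the Gauss-Markov theorem and Anderson's inequality.

> **Core questions:** *Is the joint MLE itself subadditive? If each league has an accurate MLE, how inaccurate can the pooled MLE be? How much can extra comparisons hurt?*

**Relevant and related literature**

Simons and Yao (1999) bounded the $\ell_\infty$-error of the MLE on complete graphs, and Chen, Gao and Zhang (2022) on Erdős-Rényi graphs. For general graphs, Li et al. (2022) used the algebraic connectivity $\lambda_2$. Hendrickx, Olshevsky and Saligrama (2019) and Chen (2023) used effective resistances, and Chen also analyzed divide-and-conquer algorithms on graphs with locality.

The strongest general bounds that we know are those of Han, Luo and Xu (2026) and Yang and Ma (2026). They require $\lambda_2$ to grow at least logarithmically. Adding comparisons preserves this condition, and Yang and Ma use this to settle the monotone-adversary question of Yang, Chen, Orecchia and Ma (2024). These results show that a *sufficient condition* for accuracy survives pooling. We ask whether *accuracy itself* survives.

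Qualitative axioms for combining tournaments are studied by González-Díaz, Hendrickx and Lohmann (2014). The bias of the BTL MLE is studied by Wang, Shah and Ravi (2019). Our lower bound makes this bias accumulate, in the manner of Neyman and Scott (1948).

**Contributions**

- **Upper bounds:** We find the exact deterministic subadditivity bound for the joint MLE (Theorem 1). We bound its risk under pooling and under extra comparisons (Theorem 2).
- **Lower bounds:** We match both risk bounds up to absolute constants, for all $n$, $s$ and $\varepsilon$ (Theorem 3).
- **Implications for tournament design:** We give necessary and sufficient conditions on $(n,s,\varepsilon)$ for pooling always to preserve the rate, or to preserve consistency (Corollary 4).

**Organization of the paper**

Sections 2 and 3 state the upper and lower bounds. Section 4 draws consequences for design, and Section 5 gives examples. All proofs are in the appendix.

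**Notation**

We write $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$. For centered $x$, this lies between $\|x\|_\infty$ and $2\|x\|_\infty$. The standard basis vectors are $\mathbf e_i$. The constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp,O(\cdot)$, are absolute. For $n\ge2$ we put $\nu_n=\sqrt{n/\log n}$.

## 2 Upper bounds

A *design* $G$ is a graph on a set $I$ of at least two items, in which each edge $e$ is compared $N_e\ge1$ times. Orient the edges arbitrarily. Put $b_e=\mathbf e_{\rm head}-\mathbf e_{\rm tail}$ and $\Delta_ex=b_e^\top x$, and let $Y_e$ count the wins of the head. The negative log-likelihood is

$$\ell(\theta)=\sum_e\big\{N_e\log(1+e^{\Delta_e\theta})-Y_e\Delta_e\theta\big\}.$$

The regularized MLE $\hat\theta_\rho$ minimizes $\ell(\theta)+\frac\rho2\|\theta\|_2^2$ over centered vectors. The MLE is $\hat\theta=\hat\theta_0$.

Fix an arbitrary reference vector $\theta^\circ$ and define the risk

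$$r(G)=\sup_{\theta^*\in\Theta}\mathbb E\min\{1,\operatorname{osc}(\hat\theta-\theta^*)\},\qquad \Theta=\{\theta:\operatorname{osc}(\theta-\theta^\circ)\le1\}.$$

The loss is $1$ when the MLE does not exist. Taking $\theta^\circ=0$ gives the usual class of bounded scores, but $\theta^\circ$ may have arbitrarily large gaps.

The leagues are connected designs $G_1,\dots,G_m$ on item sets $I_1,\dots,I_m$, with independent outcomes and MLEs $\hat\theta^{(k)}$. Vectors are restricted to $I_k$ when they refer to league $k$. The pooled design $G=G_1+\dots+G_m$ adds the counts and is assumed connected.

A *chain* consists of distinct items $i_0,\dots,i_p$ and labels $k_1,\dots,k_p$ such that $i_{t-1},i_t\in I_{k_t}$ and consecutive labels differ. Given numbers $\varepsilon_k\ge0$, let $\Lambda$ be the maximum of $\sum_t\varepsilon_{k_t}$ over all chains. Let $s_k$ count the items of $I_k$ that belong to another league.

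**Theorem 1.**

*(a) For any data and any $\theta^*$, suppose that each $\hat\theta^{(k)}$ exists and $\operatorname{osc}(\hat\theta^{(k)}-\theta^*)\le\varepsilon_k$. Then the joint MLE exists and*

$$\operatorname{osc}(\hat\theta-\theta^*)\le\Lambda\le\sum_k(1+s_k/2)\,\varepsilon_k.$$

*(b) Fix the sets $I_k$, the vector $\theta^*$ and positive numbers $\varepsilon_k$. The supremum of $\operatorname{osc}(\hat\theta-\theta^*)$, over all designs and data satisfying the hypothesis of (a), equals $\Lambda$.*

The data in part (b) may be very unlikely. Our main result concerns data drawn from the model. Put

$$\Phi(n,s,\varepsilon)=\min\{1,\ s\varepsilon,\ \varepsilon+\varepsilon^2\nu_n\}.$$

**Theorem 2.** *Let $G$ have at most $n$ items and let $s\ge1$. Then $r(G)\lesssim\Phi(n,s,\varepsilon)$ in each of the following cases.*

*(a) Pooling: $G=G_1+\dots+G_m$, where $\sum_kr(G_k)\le\varepsilon$ and every $s_k\le s$.*

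*(b) Extra comparisons: $G=G_1+G_0$, where $G_1$ is connected, $r(G_1)\le\varepsilon$, and $G_0$ is any set of comparisons among at most $s$ items of $G_1$.*

The bound $s\varepsilon$ comes from a flow argument. For the bound $\varepsilon+\varepsilon^2\nu_n$, we show that accuracy of the separate MLEs forces small effective resistances. The risk of each MLE is then close to the expected oscillation of a Gaussian field, which is subadditive.

**Interpretation of key terms**

- The term $\varepsilon$ is what the add-MLE achieves.
- The term $s\varepsilon$ reflects how often a chain can pass from one league to another.
- The term $\varepsilon^2\nu_n$ is accumulated bias. It has second order in $\varepsilon$, but it grows with the number of items.

**Remark.** In case (b), the proof of the bound $Cs\varepsilon$ also allows $G_0$ to be chosen after seeing the outcomes of $G_1$, provided that its own outcomes are fresh.

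### 2.1 Comparison to other work

In the table, $R$ is the largest effective resistance, and $\lambda_2$ is computed with the counts as edge weights. The second and third rows are stated for bounded scores.

| Reference | Estimator | Assumption | Error bound |
|---|---|---|---|
| Li et al. (2022) | add-MLE | separate errors sum to $\varepsilon$ | $\varepsilon$ |
| Han et al. (2026) | joint MLE | $\lambda_2\gg\log^2n$ | $\sqrt{R\log n}+\log^2n/\lambda_2$ |
| Yang and Ma (2026) | joint MLE | $\lambda_2\gtrsim\log n$ | $\log^{3/2}n/\sqrt{\lambda_2}$ |
| **This work** | joint MLE | separate risks sum to $\varepsilon$ | $\Phi(n,s,\varepsilon)$, sharp |

Theorem 2 accepts any risk bound for the leagues, however it was obtained. It therefore applies to graphs with bottlenecks, where the spectral conditions fail.

### 2.2 Special cases of overlap

Suppose that two leagues share $s$ items and that each has at least two items of its own. If $\varepsilon_1=\varepsilon_2=\varepsilon$, then $\Lambda=(s+1)\varepsilon$, whereas the add-MLE has error at most $2\varepsilon$. For $s=1$ the two estimators coincide. For two leagues on the same $n$ items, $\Lambda=(n-1)\varepsilon$.

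## 3 Lower bounds

One pair of designs shows that both parts of Theorem 2 are sharp.

**Theorem 3.** *Let $\theta^\circ=0$, $n\ge s\ge2$ and $0<\varepsilon\le1$. There are connected designs $G_1$, on at most $n$ items, and $G_2$, on at most $s$ of those items, such that*

$$r(G_1)+r(G_2)\le\varepsilon\qquad\text{and}\qquad r(G_1+G_2)\gtrsim\Phi(n,s,\varepsilon).$$

*Moreover, if $\Phi(n,s,\varepsilon)\ge C\varepsilon$, there is a $\theta^*$ with $\operatorname{osc}(\theta^*)\le1$ for which, with probability at least $1/2$, the pooled data give*

$$\inf_{\rho\ge0}\operatorname{osc}(\hat\theta_\rho-\theta^*)\ge c\,\Phi(n,s,\varepsilon).$$

In the construction, $G_1$ is a path with many side branches. The MLE has a bias of order $\varepsilon$ along each branch. This is harmless, because the branches lead nowhere. The design $G_2$ is a tree that ties the end of each branch to the start of the next. After pooling, the branches lie in series and their biases add.

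## 4 Implications for tournament design

Theorems 2 and 3 immediately give the following.

**Corollary 4.** *Let $\theta^\circ=0$, and consider sequences $(n,s,\varepsilon)$ with $2\le s\le n$ and $\varepsilon\to0$. In either setting of Theorem 2:*

*(a) The joint MLE has risk $O(\varepsilon)$ for all such designs if and only if $\min\{s,\varepsilon\nu_n\}=O(1)$.*

*(b) Its risk tends to zero for all such designs if and only if $\min\{s\varepsilon,\varepsilon^2\nu_n\}\to0$.*

*Furthermore, the supremum of $r(G_1+G_0)/r(G_1)$ over designs with at most $n$ items has order $(n/\log n)^{1/4}$.*

The last statement follows by taking $s=n$ and maximizing $\Phi/\varepsilon$ over $\varepsilon$.

With unrestricted overlap, the threshold in (a) is $\varepsilon\asymp\sqrt{\log n/n}$, the accuracy of a single round robin. Thus a bounded number of leagues that are each this accurate can always be pooled without losing the rate. Consistency is guaranteed up to $\varepsilon=o((\log n/n)^{1/4})$. Beyond these thresholds, an organizer can keep the guarantee by limiting the overlap or by using the add-MLE.

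## 5 Examples

**Example 1 (One lopsided edge).** Li et al. (2022, Appendix A.4) consider a path with steadily increasing scores and add an edge between its ends. Their bound deteriorates exponentially in the gap across that edge, which they regard as a weakness of the bound. Theorem 2(b) with $s=2$ confirms this view for the unregularized MLE. On any connected graph, one extra edge increases the risk by at most an absolute factor, whatever its gap and its count.

**Example 2 (Island graphs).** Let $\theta^\circ=0$. Take a bounded number of overlapping single round robins, each of size $\asymp n$, with connected union. Each has risk $O(\sqrt{\log n/n})$, by Lemma A.1 and (A3) below. By Theorem 2(a), so does the joint MLE, for every pattern of overlap. This includes patterns with $\lambda_2=O(1)$.

**Example 3 (Loss of consistency).** Take $\varepsilon=n^{-1/5}$ and $s=\lceil n^{1/5}\rceil$ in Theorem 3. Both separate MLEs and the add-MLE have risk at most $n^{-1/5}$. The joint MLE is inconsistent, even if its ridge penalty is tuned with knowledge of $\theta^*$.

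## 6 Discussion

We have determined the worst-case cost of pooling for the BTL MLE, exactly for fixed data and up to constants in risk. Our hypotheses concern risk over a unit neighborhood of $\theta^\circ$, and our examples use unequal counts. We do not determine the rate when all compared pairs must have the same count. We also leave open whether replaying the same design can increase the risk by an unbounded factor.

## A Appendix

Section A.1 contains supporting results. Sections A.2 and A.3 prove the upper and lower bounds.

### A.1 Supporting results

Fix a connected design and a centered $\theta^*$. Put

$$w_e=N_e\psi'(\Delta_e\theta^*),\qquad H=\sum_ew_eb_eb_e^\top,\qquad \|x\|_H^2=x^\top Hx.$$

The effective resistances are $R_{ij}=(\mathbf e_i-\mathbf e_j)^\top H^\dagger(\mathbf e_i-\mathbf e_j)$. Write $R_e$ for the resistance between the ends of $e$, and $R=\max_{i,j}R_{ij}$. We use the following standard facts (Lyons and Peres, 2016).

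- $|x_i-x_j|\le\sqrt{R_{ij}}\,\|x\|_H$.
- $\operatorname{osc}(H^\dagger(\mathbf e_i-\mathbf e_j))=R_{ij}$ (the maximum principle).
- $\sum_ew_eR_e=|I|-1$ (Foster's theorem).
- Increasing weights does not increase resistances (Rayleigh's principle). In particular, $R_e\le1/w_e$.

Since $|\psi''|\le\psi'$,

$$\text{moving }\theta^*\text{ by }x\text{ changes each }w_e\text{ by a factor between }e^{-\operatorname{osc}(x)}\text{ and }e^{\operatorname{osc}(x)}.\tag{A1}$$

Define

$$\xi=-\nabla\ell(\theta^*),\qquad Z=H^\dagger\xi,\qquad T^2=\sum_ew_e(\Delta_eZ)^4,$$

$$\varphi_e(t)=\frac{\psi(\Delta_e\theta^*+t)-\psi(\Delta_e\theta^*)}{\psi'(\Delta_e\theta^*)}-t.$$

For $|t|\le1$ we have $|\varphi_e(t)|\le e^{|t|}-1-|t|\le t^2$. The likelihood equations for $\delta=\hat\theta-\theta^*$ are

$$H\delta+\sum_ew_e\varphi_e(\Delta_e\delta)\,b_e=\xi.\tag{A2}$$

The difference $Z_i-Z_j$ is a weighted sum of independent centered Bernoulli variables, with variance $R_{ij}$. Its coefficients are bounded by $R_{ij}$, by the maximum principle. Hence its fourth moment is at most $3R_{ij}^2+R_{ij}^3$. When $R\le1$, this and Bernstein's inequality give

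$$\mathbb ET^2\le4\sum_ew_eR_e^2,\qquad \mathbb P(\operatorname{osc}Z\ge t)\le|I|^2\exp\Big(-\frac{t^2}{2R(1+t/3)}\Big).\tag{A3}$$

Chen (2023) and Han et al. (2026) also expand the MLE around $Z$. We need the following form of the remainder.

**Lemma A.1.** *If $\operatorname{osc}Z\le1/2$ and $\sqrt R\,T\le1/16$, then the MLE exists and $\delta=Z+D$, where $\|D\|_H\le4T$ and $\operatorname{osc}D\le4\sqrt R\,T$.*

*Proof.* Consider centered vectors $D$ with $\|D\|_H\le4T$. They satisfy $\operatorname{osc}D\le1/4$. Put

$$F(D)=-H^\dagger\sum_ew_e\varphi_e(\Delta_e(Z+D))\,b_e.$$

For any numbers $y_e$, Cauchy-Schwarz gives $\|H^\dagger\sum_ew_ey_eb_e\|_H^2\le\sum_ew_ey_e^2$. Therefore

$$\|F(D)\|_H\le\Big(\sum_ew_e(\Delta_e(Z+D))^4\Big)^{1/2}\le2T+2\operatorname{osc}(D)\|D\|_H\le4T.$$

By Brouwer's theorem, $F$ has a fixed point $D$. Then $Z+D$ solves (A2), and strict convexity identifies it with $\delta$. ∎

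**Lemma A.2.** *Let $G$ have at most $n$ items. Suppose that some estimator has risk at most $\varepsilon\le1/8$ over $\Theta$. Then at every $\theta^*\in\Theta$,*

$$R\lesssim\varepsilon^2,\qquad\sum_ew_eR_e^2\lesssim\varepsilon^2\nu_n^2.$$

*Proof.* By (A1), it suffices to treat $\theta^*=\theta^\circ$. Let $U$ be a set of at least two items with pairwise resistances at least $\tau$. For $i\in U$, let $u_i\in[0,1]^I$ equal $\mathbf e_i$ on $U$ and be harmonic outside $U$.

The Schur complement of $H$ onto $U$ is a Laplacian, with some weights $w'_{ij}$. It has the same resistances on $U$, and its diagonal entries are $\|u_i\|_H^2$. By Foster's theorem,

$$\sum_{i\in U}\|u_i\|_H^2=2\sum_{i<j}w'_{ij}\le\frac2\tau\sum_{i<j}w'_{ij}R_{ij}\le\frac{2|U|}\tau.$$

The vectors $\theta^\circ+8\varepsilon u_i$ lie in $\Theta$ and are $16\varepsilon$ apart in oscillation. By Markov's inequality, the estimator identifies the true one with probability at least $7/8$. By (A1), the $i$th law has Kullback-Leibler divergence at most $96\varepsilon^2\|u_i\|_H^2$ from the law at $\theta^\circ$. The binary entropy of $1/8$ is less than $\frac58\log2$, so Fano's inequality gives

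$$\tfrac14\log|U|\le192\,\varepsilon^2/\tau.$$

Taking $U$ to be a pair at resistance $R$ proves the first claim.

Now take $\tau=1536\,\varepsilon^2/\log n$ and a maximal $\tau$-separated set $U$. Then $|U|\le\sqrt n$. Put $z_i=(H^\dagger)^{1/2}\mathbf e_i$ and $z_e=(H^\dagger)^{1/2}b_e$, and let $P$ project onto the span of $\{z_i:i\in U\}$. By maximality, every $z_i$ is within $\sqrt\tau$ of this span. Hence $R_e\le\|Pz_e\|_2^2+4\tau$. Also $\sum_ew_ez_ez_e^\top$ is a projection, so $\sum_ew_e\|Pz_e\|_2^2\le|U|$. Consequently

$$\sum_ew_eR_e^2\le R|U|+4\tau n\lesssim\varepsilon^2n/\log n.\qquad∎$$

Let $\Gamma\sim N(0,H^\dagger)$ be the Gaussian free field, and put $g(G)=\mathbb E\operatorname{osc}\Gamma$.

**Lemma A.3.** *Under the hypothesis of Lemma A.2, suppose that $\varepsilon^2\nu_n\le c_0$, a small constant. Then at every $\theta^*\in\Theta$,*

$$\big|\mathbb E\min\{1,\operatorname{osc}\delta\}-g(G)\big|\lesssim\varepsilon+\varepsilon^2\nu_n.$$

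*Proof.* We have $R\lesssim\varepsilon^2$, and $R\le1$ when $c_0$ is small. Lemma A.1 gives

$$\big|\min\{1,\operatorname{osc}\delta\}-\operatorname{osc}Z\big|\le16\sqrt R\,T+2\operatorname{osc}(Z)\,\mathbf 1\{\operatorname{osc}Z>1/2\}.$$

By (A3) and Lemma A.2, the first term has mean $O(\varepsilon^2\nu_n)$, and the second has mean $O(n^2e^{-c/\varepsilon^2})$. The latter is $O(\varepsilon)$, since $n^2\lesssim\nu_n^6\le\varepsilon^{-12}$.

It remains to compare $Z$ with $\Gamma$. We use a smoothed maximum and a randomized Lindeberg replacement (Chatterjee, 2006; Chernozhukov, Chetverikov and Kato, 2013; Deng and Zhang, 2020).

Write $\operatorname{osc}Z=\max_tX_t$, where $t$ ranges over ordered pairs of items and $X_t=\sum_ac_{ta}\zeta_a$. Here $\zeta_a$ is the centered outcome of comparison $a$, with variance $\sigma_a^2\le1/4$. We know that $|c_{ta}|\le R$ and $\sum_a\sigma_a^2c_{ta}^2\le R$. Put

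$$\beta=R^{-2/3},\qquad F(x)=\beta^{-1}\log\sum_te^{\beta x_t},\qquad \pi_t=\partial F/\partial x_t.$$

Then $0\le F(x)-\max_tx_t\le2\beta^{-1}\log n$. The third derivative of $F$ in direction $c_{\cdot a}$ is bounded by $8\beta^2\sum_t\pi_t|c_{ta}|^3$. Since $\beta R\le1$, moving $x$ by $y\,c_{\cdot a}$ changes each $\pi_t$ by a factor of at most $e^{2|y|}$.

Form $X(p)$ by independently replacing each $\zeta_a$, with probability $p$, by an independent $N(0,\sigma_a^2)$ variable $\zeta_a'$. Let $X^{-a}$ be $X(p)$ without its $a$th summand. Then

$$\frac d{dp}\mathbb EF(X(p))=\sum_a\mathbb E\big[F(X^{-a}+c_{\cdot a}\zeta_a')-F(X^{-a}+c_{\cdot a}\zeta_a)\big].$$

The Taylor terms of order at most two cancel. For both versions $\zeta$ of the variable, $\mathbb E|\zeta|^3e^{2|\zeta|}\lesssim\sigma_a^2$ and $\mathbb Ee^{-2|\zeta|}\ge e^{-1}$. The second inequality gives $\mathbb E\pi_t(X^{-a})\le3\,\mathbb E\pi_t(X(p))$. The derivative is therefore bounded by

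$$C\beta^2\sum_t\mathbb E\pi_t(X(p))\sum_a\sigma_a^2|c_{ta}|^3\le C\beta^2R^2.$$

Since $\max_tX_t(1)$ has the law of $\operatorname{osc}\Gamma$, we obtain

$$|\mathbb E\operatorname{osc}Z-g(G)|\lesssim R^{2/3}\log n\le\sqrt R+R\log^3n\lesssim\varepsilon+\varepsilon^2\nu_n.\qquad∎$$

### A.2 Proofs for Section 2

The next lemma is a version of Minty's (1960) argument for monotone networks. The individual $G_k$ need not be connected here.

**Lemma A.4.** *Suppose that $G_1+\dots+G_m$ is connected and that vectors $x$ and $x^{(k)}$ satisfy*

$$\sum_k\sum_{e\in G_k}N_e^{(k)}\big[\psi(\Delta_ex)-\psi(\Delta_ex^{(k)})\big]b_e=0.$$

*Then any two items $i\ne j$ are the endpoints $i_0=i$, $i_p=j$ of a chain with*

$$x_i-x_j\le\sum_t\big(x^{(k_t)}_{i_{t-1}}-x^{(k_t)}_{i_t}\big).$$

*Proof.* For each edge $\{u,v\}$ of $G_k$, put

$$f^k_{uv}=N^{(k)}_{uv}\big[\psi(x_u-x_v)-\psi(x_u^{(k)}-x_v^{(k)})\big]=-f^k_{vu}.$$

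The hypothesis says that the net flow out of each item is zero. Let $S$ be the set reachable from $i$ along arcs with $f^k_{uv}\le0$. Every arc leaving $S$ has positive flow, while the net flow out of $S$ is zero. So no arc leaves $S$, and $j\in S$ by connectivity.

Take a simple path of such arcs from $i$ to $j$. Since $\psi$ is increasing, each step has $x_u-x_v\le x_u^{(k)}-x_v^{(k)}$. Sum these inequalities and merge consecutive steps with the same label. ∎

**Proof of Theorem 1.** (a) Connectivity gives

$$\operatorname{osc}(x)\le\sum_k\operatorname{osc}(x|_{I_k}).\tag{A4}$$

Each league's negative log-likelihood has a unique minimizer modulo constants, so it is coercive modulo constants. By (A4) their sum is too, and $\hat\theta$ exists.

Subtracting the separate likelihood equations from the joint ones gives the hypothesis of Lemma A.4, with $x=\hat\theta$ and $x^{(k)}=\hat\theta^{(k)}$. Subtracting $\theta_i^*-\theta_j^*$ from its conclusion gives the bound $\Lambda$.

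The steps of a chain with label $k$ use disjoint pairs of items of $I_k$. All these items are shared, except possibly $i_0$ and $i_p$. Hence there are at most $1+s_k/2$ such steps.

(b) Fix a chain attaining $\Lambda$. Let $\delta^{(k)}$ equal $\varepsilon_k$ at each $i_{t-1}$ with $k_t=k$, and zero elsewhere. Perturb it slightly within $[0,\varepsilon_k]^{I_k}$, so that $x^{(k)}=\theta^*+\delta^{(k)}$ has entries with rational exponentials.

In league $k$, give every pair a rational weight $\tau>0$, and add weight $1$ to each step with label $k$. Let the fraction of wins on $e$ be $\psi(\Delta_ex^{(k)})$. Multiplying all weights by a common integer gives valid data, for which $\hat\theta^{(k)}=x^{(k)}$ modulo constants.

As $\tau\to0$, the joint MLEs stay bounded by (a). Every limit point maximizes the likelihood for $\tau=0$. The graph of that likelihood is the path $i_0,\dots,i_p$, so each step is fitted exactly. The error in the score difference between $i_0$ and $i_p$ thus comes arbitrarily close to $\Lambda$. ∎

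**Proof of Theorem 2.** Fix $\theta^*\in\Theta$. We may assume $\varepsilon\le1/8$.

**Step 1: the bound $\varepsilon+\varepsilon^2\nu_n$.** We may assume $\varepsilon^2\nu_n\le c_0$. In case (a), order the leagues so that each meets the union of the preceding ones. Shift each $\hat\theta^{(k)}$ to agree with the estimate already built at one shared item, and use it on the new items. This increases the oscillation of the error by at most $\operatorname{osc}(\hat\theta^{(k)}-\theta^*)$. The resulting add-MLE has risk at most $\varepsilon$, so Lemma A.3 applies to $G$.

Resistances in $G$ are at most those in $G_k$. By the Sudakov-Fernique inequality, the field of $G$ restricted to $I_k$ has expected oscillation at most $g(G_k)$. Using (A4), and then Lemma A.3 for each league,

$$g(G)\le\sum_kg(G_k)\lesssim\sum_k\big(r(G_k)+r(G_k)^2\nu_n\big)\le\varepsilon+\varepsilon^2\nu_n.$$

Lemma A.3 for $G$ now gives the bound. Case (b) is the same, using the estimator $\hat\theta^{(1)}$ and the inequality $g(G)\le g(G_1)$.

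**Step 2: the bound $s\varepsilon$.** Case (a) follows by taking expectations in Theorem 1(a). In case (b), the MLE of $G_0$ may be inaccurate or may not exist. We replace it by a penalized fit centered at the truth, and then remove the penalty.

We use the following fact. Let $F$ be convex and $A$ positive definite, and let $\|\nabla F(x_0)\|_{A^{-1}}\le w$. If $\nabla^2F\succeq A/3$ on the ball $\|x-x_0\|_A\le7w$, then $F$ has a minimizer in that ball. Indeed, on its boundary $F-F(x_0)\ge-7w^2+49w^2/6$.

Let $S$ be the item set of $G_0$. Let $\ell_0,\xi_0,H_0$ be its negative log-likelihood, score and information on $\mathbb R^S$. Put

$$A=H_0+\varepsilon^{-2}\mathrm{Id},\qquad W=\|\xi_0\|_{A^{-1}},\qquad X=s\min\{1,\operatorname{osc}(\hat\theta^{(1)}-\theta^*)\}+\varepsilon\sqrt s\,W.$$

Since $\mathbb EW^2=\operatorname{tr}(A^{-1}H_0)\le s$, we have $\mathbb EX\le2s\varepsilon$. It therefore suffices to show that $\operatorname{osc}(\hat\theta-\theta^*)\lesssim X$ whenever $X$ is below a small constant.

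Let $u\in\mathbb R^S$ minimize $\ell_0(\theta^*+u)+\|u\|_2^2/(2\varepsilon^2)$. The fact above and (A1) give $\|u\|_A\le7W$. Hence $\|u\|_1\le7\varepsilon\sqrt s\,W\le7X$.

Put $d=u/\varepsilon^2=-\nabla\ell_0(\theta^*+u)$, extended by zero. Its entries sum to zero. The function $\ell_0(x)+d^\top x$ is minimized at $\theta^*+u$, so it is bounded below. As $\hat\theta^{(1)}$ exists, $\ell(x)+d^\top x$ therefore has a centered minimizer $\tilde x$. Lemma A.4 applies to $\tilde x$, with $x^{(1)}=\hat\theta^{(1)}$ and $x^{(0)}=\theta^*+u$. Steps with label $0$ use disjoint pairs, so

$$\operatorname{osc}(\tilde x-\theta^*)\le(1+s/2)\operatorname{osc}(\hat\theta^{(1)}-\theta^*)+\|u\|_1\lesssim X.$$

Finally, $\nabla\ell(\tilde x)=-d$ and $\|d\|_{H^\dagger}\le w:=\sqrt R\,\|d\|_1$. Lemma A.2 for $G_1$ and Rayleigh's principle give $R\lesssim\varepsilon^2$. On the ball $\|x-\tilde x\|_H\le7w$, we thus have

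$$\operatorname{osc}(x-\tilde x)\le7R\|u\|_1/\varepsilon^2\lesssim X.$$

For small $X$, (A1) gives $\nabla^2\ell\succeq H/3$ on this ball. The fact above, applied to centered vectors, places $\hat\theta$ in it. ∎

### A.3 Proofs for Section 3

Throughout this section $\theta^\circ=0$, so $w_e\asymp N_e$ on $\Theta$.

**Proposition A.5.** *There are constants $q_0,b_0,C_1,c>0$ with the following property. Let $q\ge q_0$ be an integer and let $0<\eta\le b_0/q$. There are connected designs $G_1$, on $O(q^2\eta^{-2}\log(1/\eta))$ items, and $G_2$, on $2q+1$ of them, with $r(G_1)+r(G_2)\le C_1\eta$. For some $\theta^*\in\Theta$, with probability at least $1/2$, the pooled data give $\inf_{\rho\ge0}\operatorname{osc}(\hat\theta_\rho-\theta^*)\ge cq\eta$.*

*Proof.* Put

$$L=\lceil\eta^{-2}\log(1/\eta)\rceil,\qquad K=\lceil\eta L\rceil,\qquad B=\lceil q/\eta\rceil,\qquad M=\lceil q/\eta^2\rceil.$$

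Then

$$K/L\asymp\eta,\qquad K/(BL)\asymp1/M\asymp\eta^2/q,\qquad B\lesssim\eta^{-2}.$$

A *tooth* has an entry, $B$ middle items, a tip and an exit. Each middle item is compared $L$ times with the entry and $L$ times with the tip. These $2B$ edges form a *diamond*. The tip is compared $BL$ times with the exit. A *saw* is a sequence of $K$ teeth, each exit being the next entry.

- $G_1$ has a path $x_0,\dots,x_q$, called the *spine*, with $M$ comparisons per edge. For each $j=1,\dots,q$, it also has a saw from $x_{j-1}$ to a new item $y_j$.
- $G_2$ has the same spine and the edges $\{y_j,x_j\}$, each with $M$ comparisons.

The number of items is $n'\asymp qKB\asymp q^2\eta^{-2}\log(1/\eta)\lesssim\eta^{-5}$.

**Step 1: the separate MLEs are accurate.** Fix any $\theta^*\in\Theta$, and consider $G_1$ or $G_2$. Its blocks are single edges and diamonds. Score differences in distinct blocks vary freely, and both $\ell$ and its quadratic approximation are sums over blocks. Hence $\delta$ and $Z$ can be computed block by block.

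Call the items other than middle items *joints*. The joints form a spine with one pendant path for each $j$, and consecutive joints are linked by a block. The increments of $Z$ across these links are independent and centered. Their variances are the resistances across the links, which sum to $O(q/M+qK/(BL))=O(\eta^2)$. Apply Doob's $L^2$ inequality to the spine and to each pendant path, and add the bounds. This shows that the oscillation of $Z$ over the joints has mean $O(\eta)$.

For a single-edge block, Lemma A.1 gives $|\Delta_eD|\le4(\Delta_eZ)^2$ whenever $|\Delta_eZ|\le1/4$. These squares have total mean $O(\eta^2)$. So, outside an event of probability $O(\eta^2)$, these blocks contribute a remainder with mean $O(\eta^2)$.

A diamond has $R\lesssim1/L$. By (A3), with probability at least $1-\eta$, every diamond has $\operatorname{osc}Z\le C\eta$. On this event, every diamond has $T\lesssim\sqrt{BL}\,\eta^2$ and $\sqrt R\,T\lesssim\sqrt B\,\eta^2\lesssim\eta$. Lemma A.1 then gives $\operatorname{osc}\delta\lesssim\eta$ within each diamond.

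The resistance from entry to tip is $O(1/(BL))$. On the same event, the increment of $D$ across a diamond is therefore $O(V)$, where

$$V=\min\{T/\sqrt{BL},\ \eta^2\}.$$

These variables are independent across diamonds. By (A3), $\mathbb ET^2\lesssim B/L$, so $\mathbb EV\lesssim1/L$. Their sum along one saw has mean $O(K/L)=O(\eta)$. By Chernoff's bound, it exceeds $C\eta$ with probability at most $e^{-1/\eta}$, for a suitable $C$. There are $q\le1/\eta$ saws, so a union bound applies.

Adding these contributions proves $r(G_1)+r(G_2)\lesssim\eta$.

**Step 2: the joint MLE is biased.** Let $\alpha\in(0,1/4]$ be a small constant, fixed in Step 3. Give $x_j$ the score $j/(2q)$. In saw $j$, give all entries and exits the score $(j-1)/(2q)$. Give its middle items a score lower by $\alpha$, and its tips a score lower by $2\alpha$. After centering, this defines $\theta^*\in\Theta$.

The pooled design consists of $q$ identical cells in series. Cell $j$ has two parallel routes from $x_{j-1}$ to $x_j$: the spine edge, and the saw followed by $\{y_j,x_j\}$. Each route has resistance $\asymp1/M$. Hence $R_0:=R_{x_0x_q}\asymp\eta^2$, and $R\lesssim\eta^2+1/L\lesssim\eta^2$.

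Orient every edge forward along its route. Put $v=H^\dagger(\mathbf e_{x_q}-\mathbf e_{x_0})$. The currents $f_e=w_e\Delta_ev$ lie in $[0,1]$, and $f_e\asymp1/B$ on diamond edges.

Let $E_1$ be the set of diamond edges and $E_2$ the set of all other edges. Then

$$\sum_{e\in E_1}\frac1{w_e}\lesssim\frac{qKB}L\lesssim q^2,\qquad\sum_{e\in E_2}\frac1{w_e}\lesssim\eta^2,\qquad\min_{e\in E_2}w_e\gtrsim M.$$

With probability at least $1/2$, all of the following hold:

$$\operatorname{osc}Z\lesssim\eta\sqrt{\log(1/\eta)},\qquad|Z_{x_q}-Z_{x_0}|\lesssim\eta,\qquad T\lesssim q,$$

$$\sum_{e\in E_2}(\Delta_eZ)^2\lesssim\eta^2,\qquad\sum_{i\text{ middle}}\xi_i^2\gtrsim qKBL.$$

The first four follow from (A3), Markov's inequality and $R_e\le1/w_e$. The last follows from Chebyshev's inequality. Indeed, the $qKB$ variables $\xi_i$ are independent, with $\mathbb E\xi_i^2\asymp L$ and $\mathbb E\xi_i^4\lesssim L^2$. We work on this event from now on.

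Since $\sqrt R\,T\lesssim q\eta\le b_0$, Lemma A.1 applies. For any prescribed constant $\gamma\in(0,\alpha/2]$, taking $b_0$ small ensures $\operatorname{osc}\delta\le\gamma$. The lemma also gives $\|D\|_H\lesssim q$, so

$$\sum_{e\in E_2}(\Delta_e\delta)^2\lesssim\eta^2+q^2/M\lesssim q\eta^2.$$

The likelihood equation at a middle item $i$ gives $|\xi_i|\le\frac L4\sum_{e\ni i}|\Delta_e\delta|$. Therefore

$$\sum_{e\in E_1}(\Delta_e\delta)^2\ge\frac8{L^2}\sum_{i\text{ middle}}\xi_i^2\gtrsim q\eta B.$$

On $E_1$ we have $\Delta_e\theta^*=-\alpha$, and $\psi''>0$ on the negative axis. Thus $\varphi_e(t)\ge c_\alpha t^2$ for $e\in E_1$ and $|t|\le\alpha/2$, with $c_\alpha>0$. Taking the inner product of (A2) with $v$ gives

$$\begin{aligned}\delta_{x_q}-\delta_{x_0}&=Z_{x_q}-Z_{x_0}-\sum_ef_e\varphi_e(\Delta_e\delta)\\&\le C\eta-c\,c_\alpha q\eta+Cq\eta^2\le-c'q\eta,\end{aligned}\tag{A5}$$

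provided that $q_0$ is large and $b_0$ is small.

**Step 3: regularization does not help.** For an item $i$ in cell $j$, up to shifts common to all items,

$$v_i=R_0\big(j/q+O(1/q)\big),\qquad\theta_i^*=j/(2q)+O(\alpha+1/q).$$

The cells have equal size, and $v$ and $\theta^*$ are centered. Hence

$$v^\top\theta^*=n'R_0\big(1/24+O(\alpha+1/q)\big)\ge n'R_0/30,$$

once $\alpha$ is small and $q_0$ is large.

Fix $\rho>0$, and suppose that $\operatorname{osc}(\hat\theta_\rho-\theta^*)\le\gamma$. Let $\tilde H$ be the average of $\nabla^2\ell$ along the segment from $\hat\theta$ to $\hat\theta_\rho$. Then

$$\tilde H(\hat\theta_\rho-\hat\theta)=-\rho\,\hat\theta_\rho,\qquad e^{-\gamma}H\preceq\tilde H\preceq e^\gamma H.$$

Put $\tilde v=\tilde H^\dagger(\mathbf e_{x_q}-\mathbf e_{x_0})$. The matrix inequalities give $\|\tilde v-v\|_H\le2\gamma\sqrt{R_0}$. Since $R\asymp R_0$, it follows that $\|\tilde v-v\|_\infty\lesssim\gamma R_0$. Also $\|v\|_\infty\le R_0$. For a sufficiently small constant $\gamma$,

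$$\tilde v^\top\hat\theta_\rho\ge n'R_0(1/30-C\gamma)>0.$$

Consequently,

$$(\mathbf e_{x_q}-\mathbf e_{x_0})^\top(\hat\theta_\rho-\hat\theta)=-\rho\,\tilde v^\top\hat\theta_\rho<0.$$

Regularization thus moves further down a difference that is already too small by (A5). For every $\rho\ge0$, we conclude that $\operatorname{osc}(\hat\theta_\rho-\theta^*)\ge\min\{\gamma,c'q\eta\}$. This equals $c'q\eta$ when $b_0$ is small. The constants are chosen in the order $\alpha,\gamma,q_0,b_0$. ∎

**Proof of Theorem 3.** Write $\Phi=\Phi(n,s,\varepsilon)$. Let $c_1$ be a small constant, and let $C\ge2$ be large in terms of $c_1$.

Suppose first that $\Phi\ge C\varepsilon$. Put $\eta=\varepsilon/C_1$ and $q=\lfloor c_1\Phi/\varepsilon\rfloor$. Then $q\ge q_0$. The inequalities $\Phi\le1$ and $\Phi\le s\varepsilon$ give $q\eta\le b_0$ and $2q+1\le s$.

Also $\varepsilon^2\nu_n\ge\Phi-\varepsilon\ge\Phi/2\ge\varepsilon$. Hence $q\le2c_1\varepsilon\nu_n$ and $\log(1/\eta)\lesssim\log n$. The construction of Proposition A.5 therefore uses $O(c_1^2n)$ items, which is at most $n$ for small $c_1$. Since $q\eta\asymp\Phi$, the proposition proves both assertions.

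Now suppose that $\Phi<C\varepsilon$. Let both leagues compare the same two items $N$ times, with $N$ a sufficiently large constant multiple of $\varepsilon^{-2}$, rounded up. The single-edge estimate in Step 1 of Proposition A.5 gives $r(G_1)+r(G_2)\lesssim N^{-1/2}$, which is then at most $\varepsilon$. The pooled design has $R\asymp\varepsilon^2$. Lemma A.2 gives $r(G_1+G_2)\gtrsim\varepsilon\gtrsim\Phi$. ∎
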